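# 3D Phase retrieval with an unknown probe and no scanning via edge crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thick specimen acts on a coherent X-ray beam through the exponential of its line integrals, and a far-field detector records only a Fourier modulus. The missing information is normally supplied by overlapping scans, a known mask or a reference object. We prove that none of these is needed to identify piecewise constant objects with polyhedral pieces, a class that contains every voxel model of an integrated circuit. One diffraction pattern per viewing direction, at a single wavelength, determines every such object up to a translation and a twin image. The illumination may be a plane wave, or an unknown band-limited probe that changes between exposures. The object need not be generic, convex or weakly scattering. The statement is false for the linearized model and for smooth objects. The proof shows that the exponential creates a point scatterer wherever two edges cross in projection, and that one suitable crossing makes the far field irreducible. For voxel objects with a uniform outer layer, a single pattern determines both object and probe.

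---

Coherent X-ray imaging can resolve the wiring of an integrated circuit in three dimensions [1]. Much of the effort goes into scanning a stable probe over many overlapping positions at every orientation. Fabian, Haldar, Leahy and Soltanolkotabi [2] fit a 3D object directly to such data, using the exponential projection model and a prior that favors piecewise constant objects. They list several ambiguities, report that the exponential model outperforms its linearization, and analyze convergence to stationary points. They do not establish whether their list is complete or how much of the measurement is needed. Simulations in [3] suggest that rotation can replace overlap.

Existing uniqueness theory relies on a designed measurement or a special object. Fannjiang [4] treats discrete strong phase objects using pairs of patterns and a known random mask. Maretzke [5] uses near-field data and known illumination. The results for an unknown probe in [6, 7] use one fixed probe at many overlapping positions. A bare Fourier modulus determines a generic discrete image, because its transform is irreducible [8], but repeated motifs produce counterexamples [9, 10]. Irreducibility can be enforced by adding a reference point [11]. In the linear model, homogeneous convex polytopes are determined among such bodies [12, 13]; see [14] for general convex bodies.

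In this work we show that the nonlinearity and the piecewise constant prior together remove every nontrivial ambiguity. There are three results: (1) every polyhedral object is determined by one pattern per direction, even if each exposure has its own unknown probe, (2) in suitable directions a single pattern determines the probe and the unwrapped projection, and (3) for encapsulated voxel objects almost every direction is suitable. To our knowledge these are the first far-field uniqueness results for this model that need no mask, reference, scan or genericity of the object. The idea that multiple scattering carries phase information goes back to three-beam crystallography [15], and its effect on homometric structures is discussed in [16]. Singularities created by a nonlinearity are used in [17, 18]. Our irreducibility argument belongs to the family of Eisenstein and Newton polytope criteria [11, 19].

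## 1 Phaseless imaging without scanning

We write the object as $f=\frac{2\pi}{\lambda}(d+ib)$, where $d$ is the phase shift, $b$ the attenuation and $\lambda$ the wavelength. We call $f$ *polyhedral* if it is a finite complex linear combination of indicator functions of convex polytopes in $\mathbb R^3$. Fourier transforms use the kernel $e^{-ix\cdot\xi}$.

### 1.1 From polyhedral objects to creased projections.

For $\theta\in S^2$, let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$, and set
$$P_\theta f(y)=\int_{\mathbb R} f(y+t\theta)\,dt,\qquad y\in\theta^\perp .$$
If $\theta$ is parallel to no face, then $P_\theta f$ is a *profile*: a continuous, compactly supported, piecewise affine complex function on the plane, with finitely many pieces.

For a profile $\phi$ and a line $L$, let $K$ denote the jump of the normal derivative of $\phi$ across $L$. It is piecewise constant along $L$. We use the following terms.

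- A *crease* is the closure of a segment on which $K\ne0$. The full line containing it is a *crease line*.
- A *node* is a point where creases on different lines meet.
- A *corner* is a point where $K$ changes along some line.
- A *crossing* is a node that lies on exactly two crease lines.

Suppose the creases at $y$ lie on at most two lines, with unit directions $e_1,e_2$. By continuity, near $y$,
$$\phi(y+s_1e_1+s_2e_2)=\text{affine}+\kappa_1|s_1|+\kappa_2|s_2|. \tag{1.1}$$
Hence every corner is a node, and no crossing is a corner. At a crossing, $\kappa_1\kappa_2\neq0$.

### 1.2 From projections to dark-field measurements.

We allow two kinds of probe $p$. A *plane wave* is a nonzero constant. A *band-limited probe* is a nonzero function in $L^2(\mathbb R^2)$ whose Fourier transform has compact support, as produced by optics of finite aperture. A probe is *admissible* for $\phi$ if it does not vanish at the finitely many nodes. Almost every translate of a given probe is admissible.

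The detector records $|\mathcal F\{pe^{i\phi}\}|^2$. Outside the support of $\hat p$ this equals $|\hat u|^2$, where
$$u=p\,(e^{i\phi}-1). \tag{1.2}$$
Two pairs $(p,\phi)$ and $(p',\phi')$ have *the same dark field* if $|\hat u|=|\hat u'|$ for all large $|\xi|$. By analyticity it is enough that they agree on one open set. We use no other data, so a beamstop does no harm.

### 1.3 Sources of ambiguity.

*Translation and global phase.* Translating object and probe together leaves the pattern unchanged. So does multiplying the probe by a constant of modulus one.

*Twin image.* Put $f^\dagger(x)=-\overline{f(-x)}$, $\phi^\dagger(y)=-\overline{\phi(-y)}$ and $p^\dagger(y)=\overline{p(-y)}$. Passing to twins conjugates $\hat u$. It reverses the sign of the phase shift, so the twin is excluded when $d\not\equiv0$ has a known sign.

*Phase wrapping.* In [2], integer multiples of $\lambda$ can be added to voxel values because projections are plain sums of those values. We use exact line integrals, and we place no bound on the phase or its gradient.

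*Factorization.* If $\hat u$ is a product, one factor can be conjugated without changing $|\hat u|$. Ruling this out is the main difficulty.

## 2 Identification via edge crossings

A corner diffracts like a point source, with amplitude of order $|\xi|^{-3}$. In the linear model a crossing makes no such contribution, because (1.1) is a sum of ridge functions. The exponential multiplies the two ridges. It produces the term $-\kappa_1\kappa_2|s_1||s_2|$, which diffracts like a point source of order $|\xi|^{-4}$.

This source is not attached to any point of the specimen. It comes from two edges at different depths, and it slides along them as the specimen turns. For almost every direction its position is therefore rationally independent of the corners. We need one crossing that can be singled out in the following sense.

**Definition 2.1.** A crossing $y$ of a profile is *free* if there is a $\mathbb Q$-linear map $\mu:\mathbb R^2\to\mathbb R$ that is constant on the corners and is larger at $y$ than at every other node.

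The map $\mu$ is not continuous. It only records rational relations among finitely many points. A free crossing plays the role of the reference point in [11], and we show that every nonzero polyhedral object supplies one by itself.

## 3 Uniqueness theory

The first theorem identifies all ambiguities of the model on polyhedral objects. We defer its proof to Appendix B.

**Theorem 3.1.** *Let $f\neq0$ be polyhedral. There is a nonempty open set $U\subset S^2$, depending only on $f$, with the following properties.*

*(a) For almost every $\theta\in U$, the profile $P_\theta f$ has a free crossing.*

*(b) Let $f'$ be any polyhedral object. Suppose that for each $\theta$ in a subset of $U$ of positive measure there are admissible probes $p_\theta,p'_\theta$ of the same kind such that $(p_\theta,P_\theta f)$ and $(p'_\theta,P_\theta f')$ have the same dark field. Then $f'$ is a translate of $f$ or of $f^\dagger$.*

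In particular, one pattern from each direction determines every polyhedral object. No relation is assumed between the probes of different exposures, so their flux, position and aberrations may all vary.

The main step concerns a single exposure and is proved in Appendix A.

**Theorem 3.2.** *Let $\phi$ be a profile with a free crossing, and let $\phi'$ be any profile. Let $p,p'$ be band-limited probes, admissible for $\phi,\phi'$ respectively, such that the two pairs have the same dark field. Then, possibly after replacing $(p',\phi')$ by its twin,*
$$\phi'=\phi(\cdot-a),\qquad p'=c\,p(\cdot-a)$$
*for some $a\in\mathbb R^2$ and $|c|=1$.*

For chips we can remove the dependence of the directions on the object. Fix a box centered at the origin and divided into $N$ cubic voxels. Call a voxel object *encapsulated* if its outer layer of voxels has one common nonzero value. All other values are arbitrary complex numbers.

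**Corollary 3.3.** *For every $\theta$ outside a null set depending only on the grid, one dark-field pattern determines every pair consisting of an encapsulated object and an admissible band-limited probe, among such pairs, up to the twin and a constant phase of the probe.*

*If the probes lie in a given complex space of dimension $M$, then almost every choice of $4(N+M)+1$ points in an open disc of the dark field suffices for all such pairs simultaneously.*

In this setting, every pair that attains zero amplitude loss on exact data is the true one, up to the stated symmetries. These are identifiability results. We prove no stability estimate and no convergence of an algorithm, and we expect recovery of a volume from one view to be badly conditioned.

## 4 Worked examples

Three examples with plane waves show that the main hypotheses of Theorem 3.1 cannot be dropped.

*The linear model.* Let
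$$Z=\{0,1,3\}+\{0,4,12\},\qquad Z'=\{0,2,3\}+\{0,4,12\}.$$
These sets are not related by a translation or a reflection, but their exponential sums have the same modulus. Fix a unit vector $e$. Form $f$ and $f'$ by placing identical cubes of small side $\varepsilon$ at the points of $Ze$ and $Z'e$. Then $|\hat f|=|\hat f'|$. Under the approximation $e^{i\phi}\approx1+i\phi$, the two objects have the same pattern in every direction. By Theorem 3.1, the exponential model distinguishes them.

*Restricted directions.* If $|\pi_\theta e|>\sqrt3\,\varepsilon$, the shadows of the cubes are disjoint. The exponential patterns of $f$ and $f'$ then agree as well. Thus no set of directions that omits a neighborhood of some pair $\pm e$ works for all objects. This includes every single-axis tilt series.

*Smooth objects.* Let $\psi$ be a nonzero smooth radial bump on the plane with $0\le\psi\le\frac12$. Write $-i\log(1-e^{i\alpha}\psi(y))=\Psi_\alpha(|y|^2)$ and put
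$$f_\alpha(x)=-\frac1\pi\int_{\mathbb R}\Psi_\alpha'(|x|^2+t^2)\,dt .$$
Then $e^{iP_\theta f_\alpha}-1=-e^{i\alpha}\psi$ for every $\theta$. For $0\le\alpha\le\pi/3$ these smooth, compactly supported objects are pairwise inequivalent and have the same dark fields.

## A Proof of Theorem 3.2

We encode the far field as a Laurent polynomial and show that it is irreducible. This determines it up to a multiplier, which we then show is constant. Sections A.1 and A.2 apply to both kinds of probe.

### A.1 The symbol of a wave.

Let $\mathbb L$ be the field of formal series $\sum_{m\ge m_0}A_m(\xi)$, where $A_m$ is a rational function on the plane, homogeneous of degree $-m$. The *order* of a series is the least $m$ with $A_m\ne0$.

Let $u$ be compactly supported and smooth up to the boundary on each triangle of a finite triangulation. For a vertex $v$, define
$$A_v[u]=\sum_{T\ni v}|\det(e,e')|\sum_{j,k\ge0}\frac{\partial_e^j\partial_{e'}^k(u|_T)(v)}{(ie\cdot\xi)^{j+1}(ie'\cdot\xi)^{k+1}}\in\mathbb L, \tag{A.1}$$
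where $e,e'$ are the unit side vectors of $T$ leaving $v$. At other points set $A_v[u]=0$. If $\xi$ is orthogonal to no side, then to all orders
$$\hat u(t\xi)\sim\sum_v e^{-itv\cdot\xi}A_v[u](t\xi),\qquad t\to+\infty .$$
To see this, use a partition of unity on each triangle. Pieces away from the vertices decay rapidly, by integration by parts along a side. Near a vertex, integration by parts along both sides gives (A.1).

The coefficients of such an expansion are unique, since a trigonometric sum that tends to zero vanishes. Thus $A_v[u]$ does not depend on the triangulation. It vanishes if, near $v$, the function $u$ is smooth on each side of a single line.

If $u$ is also continuous, then $\Delta u=\sum_L J_L\delta_L+u_1$. Here $J_L$ is the jump of the normal derivative across $L$, and $u_1$ is piecewise smooth. Choose one unit vector $e$ for each line direction. For $L=v+\mathbb Re$, put
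$$B_{v,e}(z)=\sum_{n\ge0}\frac{\partial_e^nJ_L(v+)-\partial_e^nJ_L(v-)}{(iz)^{n+1}} .$$
Comparing expansions gives
$$-|\xi|^2A_v[u]=\sum_eB_{v,e}(e\cdot\xi)+A_v[u_1]. \tag{A.2}$$
Set $\xi=ze+\tau e^\perp$ and let $\tau\to\infty$ in each homogeneous term. Every term of (A.1) tends to zero, and so do the contributions of the other lines. Hence
$$-|\xi|^2A_v[u]\longrightarrow B_{v,e}(z). \tag{A.3}$$
These termwise limits respect products and complex conjugation.

For a profile $\phi$, write $R_v=A_v[\phi]$. By (A.2),
$$R_v(\xi)=\frac{i}{|\xi|^2}\sum_e\frac{K_e(v+)-K_e(v-)}{e\cdot\xi}. \tag{A.4}$$
So $R_v\ne0$ exactly at the corners. By (A.1), $R_v$ has poles only on lines $e\cdot\xi=0$, and by (A.4) they are simple. A nonzero $R_v$ has degree $-3$, so it has at least three such poles.

Every extreme point of the convex hull of $\operatorname{supp}\phi$ is a corner. Indeed, near such a point $\phi$ is nonzero, positively homogeneous, and supported in a sector of angle less than $\pi$. The boundary rays of the smallest such sector are creases that end there.

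Now take $u$ from (1.2), and write $w=pe^{i\phi}$ and $A_v=A_v[u]$. Then $J_L=iKw$, and $A_v=0$ away from the nodes. Taylor expansion gives
$$A_v=iw(v)R_v+(\text{terms of order at least }4). \tag{A.5}$$
At a point $y$ where (1.1) holds, put $\ell_j=e_j\cdot\xi$ and sum (A.1) over the four quadrants. The terms with $j=0$ or $k=0$ cancel by continuity. What remains is
$$A_y=\ell_1^{-2}\ell_2^{-2}\Big(-4\kappa_1\kappa_2|\det(e_1,e_2)|\,w(y)+\cdots\Big), \tag{A.6}$$
where the bracket is a power series in $1/\ell_1$ and $1/\ell_2$.

For an admissible probe, corners therefore have order exactly 3 and crossings have order exactly 4. All remaining nodes have order at least 4.

### A.2 A free crossing forces irreducibility.

Let $\Lambda\subset\mathbb R^2$ be any finitely generated group containing the nodes. It is free abelian, so the group ring $\mathbb L[\Lambda]$ is a Laurent polynomial ring. It has unique factorization, and its units are the nonzero monomials $A[v]$. Define the *symbol* and its conjugate by
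$$\sigma=\sum_vA_v\,[v],\qquad \sigma^*=\sum_v\overline{A_v}\,[-v].$$

**Lemma A.1.** *If $\phi$ has a free crossing and $p$ is admissible, then $\sigma$ is irreducible in $\mathbb L[\Lambda]$.*

*Proof.* The symbol has several terms, so it is not a unit. Suppose $\sigma=GH$. Let $g,h$ be the least orders of the coefficients of $G,H$. Let $G_0,H_0$ consist of their homogeneous terms of exactly these orders.

The ring has no zero divisors. Hence $g+h=3$, and $G_0H_0$ is the part of $\sigma$ of order 3, which is supported on the corners.

Let $y$ and $\mu$ be as in Definition 2.1. The maximum of $\mu$ on the support is additive under products, and so is the minimum. Since $\mu$ is constant on the corners, it is constant on the support of $G_0$ and on that of $H_0$.

The parts of $G$ and $H$ on which $\mu$ is maximal multiply to $A_y[y]$. Both are therefore monomials, and their orders add up to $4=g+h+1$. Orders are integers, so one of these monomials has the least order in its factor. Say it belongs to $H$ and has exponent $b$. Then $b\in\operatorname{supp}H_0$, while every other exponent of $H$ has smaller $\mu$. It follows that
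$$\operatorname{supp}H_0=\{b\}.$$

Now choose a real-linear functional $\eta$ that is injective on $\Lambda$. The exponent of $\sigma$ that maximizes $\eta$ is an extreme point of the convex hull of $\operatorname{supp}\phi$. Its coefficient therefore has order 3. This forces the $\eta$-maximal term of $H$ to have order $h$, so its exponent is $b$. The same argument applies to $-\eta$. Thus $H$ is a monomial. ∎

**Lemma A.2.** *Let $\phi$ have a free crossing $y$, with crease directions $e_1,e_2$. Suppose $(p,\phi)$ and $(p',\phi')$ have admissible probes and the same dark field. After a translation of the second pair, and possibly passing to its twin,*
$$\sigma'=\omega\sigma,\qquad \omega\in\mathbb C[[1/\ell_1,1/\ell_2]], \tag{A.7}$$
*where the constant term $\omega_0$ has modulus one.*

*Proof.* Take $\Lambda$ containing the nodes of both profiles. Expanding $|\hat u|^2=|\hat u'|^2$ gives $\sigma\sigma^*=\sigma'\sigma'^*$.

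By Lemma A.1 the left side has two prime factors. Since $\sigma'$ and $\sigma'^*$ have equally many prime factors, $\sigma'$ is a monomial times $\sigma$ or $\sigma^*$. A translation and possibly a twin reduce this to $\sigma'=\omega\sigma$, with $\omega\in\mathbb L$ and $\omega\bar\omega=1$.

Consequently $A'_v\overline{A'_v}=A_v\overline{A_v}$. By (A.3),
$$B'_{v,e}\overline{B'_{v,e}}=B_{v,e}\overline{B_{v,e}}\qquad\text{for all }v,e.$$
A line is a crease line exactly when some $B_{v,e}$ on it is nonzero: take $v$ to be the first endpoint of its creases. So $\phi$ and $\phi'$ have the same crease lines.

Only two of these lines pass through $y$, and hence (A.6) applies to both $A_y$ and $A'_y$. The bracket for $A_y$ is invertible. Therefore $\omega=A'_y/A_y$ has the stated form. ∎

### A.3 Separating the probe from the object.

We need a one-dimensional fact.

**Lemma A.3.** *Let $J=pb$ and $J'=p'b'$ on $\mathbb R$, where $p,p'$ are nonzero band-limited $L^2$ functions. Let $b,b'$ be compactly supported, with finitely many pieces of the form $ce^{i\alpha s}$, $c,\alpha\in\mathbb C$. Suppose their jump series satisfy $B'_s=\omega B_s$ at every point $s$, where $\omega\in\mathbb C[[1/z]]$ has constant term 1. If $b$ has two nonzero pieces with different exponents, then $\omega=1$.*

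*Proof.* The $n$th derivatives of the pieces of $J$ and $J'$ are bounded by $CT^n$ on their intervals. For $|z|>T$, the jump series therefore converge, and repeated integration by parts gives the exact identity
$$\hat J(z)=\sum_se^{-isz}B_s(z).$$
The same holds for $J'$. Thus $\omega$ is holomorphic at infinity and agrees there with the meromorphic function $\hat J'/\hat J$. It is therefore rational, say $\omega=Q_1/Q_2$.

With $D=-i\,d/ds$, we obtain $Q_2(D)J'=Q_1(D)J$. Consider an interval on which $b=ce^{i\alpha s}$ with $c\ne0$, and $b'=c'e^{i\alpha's}$. Put $\beta=\alpha'-\alpha$. By analyticity,
$$c'e^{i\beta s}\,Q_2(D+\alpha')p'=c\,Q_1(D+\alpha)p\qquad\text{on all of }\mathbb R .$$
The right side is a nonzero band-limited function, so $c'\neq0$. Such a function cannot decay exponentially on a half-line, because the logarithm of its modulus is integrable against $(1+s^2)^{-1}ds$. Since $Q_2(D+\alpha')p'$ is bounded, $\beta$ is real.

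Taking Fourier transforms now yields
$$\hat p'(z-\beta)=\frac c{c'}\,\omega(z+\alpha)\,\hat p(z)\qquad\text{for almost every real }z.$$
In particular $\operatorname{supp}\hat p'+\beta=\operatorname{supp}\hat p$. These supports are compact, so $\beta$ is the same for every interval.

Apply the identity to two intervals with $\alpha_1\ne\alpha_2$. The rational functions $\omega(z+\alpha_1)$ and $\omega(z+\alpha_2)$ are proportional on a set of positive measure, hence everywhere. Both tend to 1 at infinity, so they are equal. A periodic rational function is constant. ∎

Theorem 3.2 follows from Lemma A.2 and the next lemma.

**Lemma A.4.** *If the probes in Lemma A.2 are band-limited and (A.7) holds, then $\phi'=\phi$ and $p'=\omega_0p$.*

*Proof.* Divide $p'$ by $\omega_0$, so that $\omega_0=1$.

*The creases.* By (A.3), $B'_{v,e}=\omega_eB_{v,e}$, where $\omega_e$ is the termwise limit of $\omega$. If $e$ is parallel to neither $e_1$ nor $e_2$, then $\omega_e=1$.

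For $e=e_1$, apply Lemma A.3 on the line $y+\mathbb Re_1$, with $b=iKe^{i\phi}$ and $b'=iK'e^{i\phi'}$. The probes restrict to band-limited $L^2$ functions on this line. These restrictions are nonzero, because the line contains nodes of both profiles. By (1.1), the exponents of $b$ on the two sides of $y$ differ by $2\kappa_1\neq0$. Hence $\omega_{e_1}=1$, and likewise $\omega_{e_2}=1$.

On every line, $J'_L-J_L$ is now piecewise analytic and compactly supported, and none of its derivatives jumps. It must vanish:
$$K'w'=Kw\qquad\text{along every line}. \tag{A.8}$$
The profiles therefore have the same creases and nodes. Moreover, $w'/w$ is constant along a short initial segment of each crease leaving a node.

*The profile.* Suppose $\chi=\phi'-\phi\neq0$, and let $v$ be an extreme point of the convex hull of its support. Near $v$, the function $\chi$ is homogeneous and supported in a smallest sector of angle less than $\pi$. Its creases are creases of $\phi$, so $v$ is a node. Thus $m=p'/p$ is smooth and nonzero near $v$.

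By (A.8), $me^{i\chi}$ is constant along each crease ray from $v$. On the two boundary rays of the sector we have $\chi=0$, which gives $\nabla m(v)=0$. It follows that $\chi$ has slope zero along all its crease rays. Between consecutive rays in the sector it is linear, so it vanishes near $v$. This is a contradiction, and $\phi'=\phi$.

*The probe.* By (A.8), $h=p'-p$ vanishes on all creases. Suppose $h\ne0$. Let $h_r$, of degree $r\geq1$, be its first nonzero Taylor term at a corner $v$. We have
$$A_v[h(e^{i\phi}-1)]=(\omega-1)A_v .$$
The left side has order at least $r+3$, so $\omega-1$ has order at least $r$. Multiplication by a coordinate centered at $v$ acts on (A.1) as $i\partial_\xi$. Comparing terms of order $r+3$ gives
$$h_r(i\partial_\xi)R_v=p(v)\,\omega^{(r)}R_v, \tag{A.9}$$
where $\omega^{(r)}$ is the term of $\omega$ of order $r$.

Since $R_v$ has at least three poles, it has one on $e\cdot\xi=0$ with $e$ parallel to neither $e_1$ nor $e_2$. Use coordinates $v+se+te^\perp$, with dual coordinates $(z,\tau)$. The polar part of $R_v$ at $z=0$ is a nonzero multiple of $\tau^{-2}z^{-1}$.

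If $s^j$ is the highest power of $s$ in $h_r$, then the left side of (A.9) has a pole of order exactly $j+1$ at $z=0$. The right side has at most a simple pole there. So $j=0$, and $h_r$ is a multiple of $t^r$. But $h_r$ also vanishes on a crease leaving $v$ in a direction not parallel to $e$. Hence $h_r=0$, a contradiction. ∎

## B Proof of Theorem 3.1

### B.1 Every polyhedral object has free crossings.

*Trajectories.* The trajectory of a point $x\in\mathbb R^3$ is the map $\theta\mapsto\pi_\theta x$. The trajectory of two skew lines $L_j=a_j+\mathbb Re_j$ is the intersection of their projections:
$$y(\theta)=\pi_\theta\Big(a_1+\frac{\det(\theta,e_2,a_2-a_1)}{\det(\theta,e_2,e_1)}\,e_1\Big). \tag{B.1}$$
Both are even rational maps on $S^2$. The *class* of a skew pair is its trajectory modulo the vector space of point trajectories. Translating the pair does not change its class. For fixed $e_1,e_2$ with unit normal $n$, the class is proportional to the height difference $n\cdot(a_1-a_2)$.

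We use the following fact.

$(\ast)$ *If $y(\theta)\in\pi_\theta L$ for a non-null set of $\theta$, then the line $L$ is $L_1$ or $L_2$.*

Indeed, by rationality, every line meeting both $L_1$ and $L_2$ is then coplanar with $L$. Suppose $L\ne L_1$. For $x\in L_1\setminus L$, the plane through $x$ and $L_2$ must contain $L$. Two choices of $x$ give planes that meet exactly in $L_2$, so $L=L_2$.

By $(\ast)$, the class of a skew pair is nonzero, and two pairs have the same class only if they are translates of each other.

*Generic directions.* Fix a finite simplicial complex such that $f$ is constant on each simplex and zero outside. Almost every $\theta$ satisfies the following conditions.

1. No face is parallel to $\theta$, and distinct vertices have distinct projections. No vertex projects onto the image of an edge line that does not contain it.
2. The point (B.1) of a skew pair of edge lines lies on the image of no third edge line.
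3. If an integer combination of the trajectories of vertices and skew pairs vanishes at $\theta$, then it vanishes identically.

Condition 2 follows from $(\ast)$. Condition 3 excludes countably many null sets. For such $\theta$, every node of $P_\theta f$ is a projected vertex or a crossing of two skew edges. Every corner is a projected vertex.

*True edges.* The Fourier transform of a simplex is a sum over its vertices $v$. Each term is a constant times $e^{-iv\cdot\xi}$, divided by the three linear forms of the edges at $v$. Hence
$$\hat f(\xi)=\sum_v\rho_v(\xi)e^{-iv\cdot\xi}, \tag{B.2}$$
where $\rho_v$ is rational and homogeneous of degree $-3$. By the Fourier slice theorem, $\rho_v$ restricts to $R_{\pi_\theta v}$ on $\theta^\perp$. Put $C=\{v:\rho_v\ne0\}$.

Consider an edge line with direction $e$. By (A.4), the change of $|\pi_\theta e|K$ at a vertex $v$ on it is the value of $-i|\xi|^2(e\cdot\xi)\rho_v(\xi)$ at $\xi=\theta\times e$. Summing these changes shows that, on each edge, $|\pi_\theta e|K$ is a rational function of $\theta$. Call the edge *true* if this function is not identically zero. For almost every $\theta$, the creases are the projections of the true edges, and the set of corners is $\pi_\theta C$.

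Each line containing a true edge contains at least two points of $C$. Each point of $C$ lies on at least three such lines. These lines therefore cannot all be parallel or all be concurrent.

If no two of them were skew, they would consequently all lie in one plane, and so would $C$. Let $Q$ be a common denominator in (B.2). Then $Q(-i\partial)f$ is supported in $C$. By the theorem of supports [20, Theorem 4.3.3], a nonzero differential operator with constant coefficients preserves the convex hull of a compact support. So $f$ would be supported in a plane, and hence zero. Thus a skew pair of true edges exists.

*Choice of $U$.* Consider the finite set consisting of $0$ and the classes of skew pairs of true edges. Choose a real-linear functional $\Phi$ that is injective on this set and has a positive maximum on it. Let $q$ be the maximizing class. Write $e_1,e_2$ for its directions, and orient $n$ so that its height difference $\delta$ is positive.

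A pair with these directions and height difference $\delta'$ has class $(\delta'/\delta)q$. Maximality gives $\delta'\le\delta$. The pairs of class $q$ are therefore exactly the pairs $(E_1,E_2)$ in which $E_1$ is a highest true edge parallel to $e_1$ and $E_2$ is a lowest true edge parallel to $e_2$.

Such a pair meets in projection exactly when $\mathbb R\theta$ meets the parallelogram
$$E_1-E_2\subset\{x:n\cdot x=\delta\}.$$
Choose a linear functional on $\mathbb R^3$ that is injective on the vertices. Let $x_1$ maximize it on the highest edges, and let $x_2$ minimize it on the lowest edges. Each of these points lies on exactly one edge of its family. Hence $x_1-x_2$ belongs to exactly one of the parallelograms.

The parallelograms are closed, so this one has a nonempty relatively open subset that meets no other. Let $U$ be the set of directions through the interior of that subset.

For generic $\theta\in U$ there is exactly one crossing $y$ of class $q$. Define $\mu$ at each node as the value of $\Phi$ on the class of its trajectory. By condition 3 this respects all rational relations, so it extends to a $\mathbb Q$-linear map. It vanishes on the corners and has its unique maximum over the nodes at $y$. This proves (a).

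### B.2 From projections to the object.

We repeatedly discard null sets and pass to non-null subsets of the given directions. Apply Lemma A.2. After replacing $f'$ by its twin if necessary, we have $\sigma'=\omega[a_\theta]\sigma$ on a non-null set, with probes of one fixed kind.

Since $\omega$ has order zero, corners correspond to corners:
$$\pi_\theta C'=\pi_\theta C+a_\theta .$$
Taking centroids gives $a_\theta=\pi_\theta a$, where $a$ is the difference of the centroids of $C'$ and $C$. Translate $f'$ and its probes accordingly. Then (A.7) holds on a non-null set of directions. Also $C'=C$, because $\pi_\theta$ is injective on $C\cup C'$ for almost every $\theta$.

*Band-limited probes.* Lemma A.4 gives $P_\theta f'=P_\theta f$. The entire function $\hat f'-\hat f$ thus vanishes on infinitely many planes through the origin. So does each of its homogeneous Taylor terms, and therefore $f'=f$.

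*Plane waves.* We first record an observation.

$(\ast\ast)$ *Let $h$ be polyhedral and let $y(\theta)$ be a trajectory. If $\exp(iP_\theta h(y(\theta)))$ is constant on a non-null set, then the constant is 1.*

The ray through $y(\theta)$ meets a face plane $\{\nu\cdot x=b\}$ at parameter $(b-\nu\cdot y(\theta))/(\nu\cdot\theta)$. This is an odd rational function on the sphere. At each $\theta$ parallel to no face, $P_\theta h(y(\theta))$ equals one of finitely many linear combinations of these functions. The constant has only countably many logarithms, so one combination takes one of the corresponding values on a non-null set. It is then constant on the sphere. Being odd, it is zero, which proves $(\ast\ast)$.

Put $\gamma_\theta=\omega_0p_\theta/p'_\theta$. By (A.5) and (A.7), for $v\in C$,
$$e^{iP_\theta(f'-f)(\pi_\theta v)}\rho'_v=\gamma_\theta\,\rho_v\qquad\text{on }\theta^\perp. \tag{B.3}$$
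So $\rho'_v/\rho_v$ is constant on each of these planes. Fix one of them. Almost every other plane meets it in a line on which the ratio is defined, so the constants agree. Hence $\rho'_v=c_v\rho_v$ identically, with $c_v\ne0$.

The supports of the two projections have the same convex hull, namely that of $\pi_\theta C$. Both projections vanish at its extreme points. After passing to a non-null subset, one fixed $v_0\in C$ always projects to an extreme point. Then (B.3) gives $\gamma_\theta=c_{v_0}=:c$.

Applying $(\ast\ast)$ to (B.3) now gives $c_v=c$ for every $v$. By (B.2), $f'=cf$.

Finally, compare terms of order 4 at the free crossing. Passing from $f$ to $cf$ multiplies both $\kappa_1$ and $\kappa_2$ by $c$. Thus (A.6) and (A.7) give
$$c^2e^{i(c-1)P_\theta f(y(\theta))}=c .$$
By $(\ast\ast)$, $c=1$. This proves (b). ∎

## C Proof of Corollary 3.3

Let the box $Q$ have side lengths $D_1,D_2,D_3$ along the axes $e_1,e_2,e_3$. Impose conditions 1–3 of Section B.1 for the full voxel grid. The excluded set of directions is null and depends only on the grid.

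An encapsulated object is a nonzero multiple of $1_Q$ plus a combination of interior voxels. The twelve edges of $Q$ therefore project to creases. All other creases come from edges strictly inside $Q$.

After relabeling the axes, $\mathbb R\theta$ meets the face $x_3=D_3$ of $Q-Q$. By condition 1 it does so inside one of the four open quadrants of that face. These quadrants are the interiors of the sets $E_1-E_2$, where $E_1$ is a top edge of $Q$ parallel to $e_1$ and $E_2$ is a bottom edge parallel to $e_2$. Exactly one such pair crosses, at a point $y$. Every other crossing with directions $e_1,e_2$ has height difference less than $D_3$.

Let $q_{jk}$ be the class of a pair with directions $e_j,e_k$ and unit height difference. By (B.1), a trajectory of class $q_{12}$ is unbounded near a generic point of the circle $\theta_3=0$. Point trajectories and trajectories of classes $q_{13},q_{23}$ are bounded there. We may therefore choose $\Phi$ with
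$$\Phi(q_{12})=1,\qquad \Phi(q_{13})=\Phi(q_{23})=0 .$$
The construction of $\mu$ in Section B.1 shows that $y$ is free.

Apply Theorem 3.2 to two pairs with the same dark field. The supports of both projections have convex hull $\pi_\theta Q$, so the translation is zero. After passing to a twin if necessary, $\hat f'=\hat f$ on $\theta^\perp$. The difference $\hat f'-\hat f$ is the transform of one voxel times an exponential sum over the voxel centers. These centers have distinct projections, so all voxel values agree.

For the finite count we use the theorem of [21]. It concerns a real-analytic response depending on a parameter in an $r$-dimensional analytic manifold and on an experiment in a connected analytic manifold. It states that almost every list of $2r+1$ experiments distinguishes all pairs of parameters that some experiment distinguishes. Here the response is $|\hat u(\xi)|^2$, the experiment is a point $\xi$ of the disc, and $r\le2(N+M)$. This gives $4(N+M)+1$ points. ∎
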